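\documentclass{article}

\usepackage[paper=a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}

\title{A refined Kendall bound for Chatterjee's rank correlation:\\ minimal assumptions, equality and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockel recently proved that Chatterjee's rank correlation $\xi$ and Kendall's $\tau$ satisfy $\xi\le\tau$ for stochastically increasing (SI) copulas. We prove the stronger inequality
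\[
\xi\le\tfrac13\xi+\tfrac23\psi\le\tau,
\]
where $\psi$ is Spearman's footrule. The lower bound for $\tau$ is attained at every admissible pair $(\xi,\psi)$. In place of SI, we only assume that the chords of the sections $C(\cdot,v)$ through their diagonal points have non-increasing slopes. In a family of conditions that includes SI and the usual tail monotonicity conditions, this is the weakest one that implies $\xi\le\tau$. Under this assumption, $\xi=\tau$ holds only for ordinal sums of product copulas. Finally, for SI copulas the gap $\tau-\xi$ lies between $1/5$ and $6$ times the $D_1$-distance to these ordinal sums, and the constant $6$ is optimal.
\end{abstract}

\noindent\textbf{Keywords:} copula; Kendall's tau; ordinal sum; Spearman's footrule; stability; stochastic increasingness

\section{Introduction}

Kendall's tau and Chatterjee's rank correlation answer different questions about a pair of continuous random variables. The first compares the probabilities of concordance and discordance. The second, which goes back to \cite{chatterjee,dss}, records how close one variable is to being a function of the other. Both are determined by the copula, and neither dominates the other in general. Positive dependence makes them comparable.

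For a bivariate copula $C$, write $\xi(C)$, $\tau(C)$ and $\psi(C)$ for Chatterjee's rank correlation, Kendall's tau and Spearman's footrule; see Section~\ref{sec:prelim}. If $C$ is stochastically increasing (SI), then
\begin{equation}\label{eq:known}
\xi(C)\le\tau(C)\qquad\text{and}\qquad \xi(C)\le\psi(C)\le\sqrt{\xi(C)}.
\end{equation}
The first inequality, the \emph{Kendall bound}, was conjectured in \cite{ar24} and proved by Rockel \cite[Thm.~1.1]{rockel26}. It improves the comparison with Spearman's rho in \cite{ar25}. Rockel also showed that ordinal sums of product copulas attain equality, and that the bound can fail for copulas that are left-tail decreasing (LTD) and right-tail increasing (RTI). For the different class of lower semilinear copulas, the bound is proved in \cite{fls}. The second chain in \eqref{eq:known} is from \cite[Thm.~2.4]{rockel25}, which builds on \cite{ss}, and it describes all pairs $(\xi,\psi)$ that SI copulas attain.

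In this paper we strengthen the conclusion of the Kendall bound, weaken its hypothesis, and determine when it is attained or nearly attained. To state the hypothesis, consider for $z,v\in[0,1]$ the chord slopes
\begin{equation}\label{eq:chord}
m_{z,v}(u):=\frac{C(u,v)-C(z,v)}{u-z},\qquad u\in[0,1]\setminus\{z\}.
\end{equation}
If $(U,V)\sim C$, then $m_{z,v}(u)$ is the probability of $\{V\le v\}$ given that $U$ lies between $z$ and $u$. We call $(z,v)$ an \emph{anchor} of $C$ if $m_{z,v}$ is non-increasing on $[0,1]\setminus\{z\}$. For a single function, this is the property of being star-shaped at a point, which is familiar from utility theory \cite{lm}. A copula is LTD if and only if all points $(0,v)$ are anchors, RTI if and only if all points $(1,v)$ are anchors, and SI if and only if all points of the unit square are anchors. We call $C$ \emph{diagonally anchored} (\emph{DA}) if all points $(v,v)$ are anchors. Thus SI implies DA, while a DA copula need not be LTD or RTI (Example~\ref{ex:da}).

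Let $\cO$ be the set of ordinal sums of product copulas. The blocks are not required to cover $[0,1]$, so $\cO$ contains the comonotonicity copula $M$.

\begin{theorem}[Refined Kendall bound]\label{thm:main}
Let $C$ be a DA copula, for instance an SI copula.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:main}
\xi(C)\le\frac{\xi(C)+2\psi(C)}{3}\le\tau(C).
\end{equation}
\item[(b)] The pair $(x,y)=(\xi(C),\psi(C))$ satisfies $0\le x\le y\le\sqrt x\le1$. For every such pair, some SI copula has $\xi=x$, $\psi=y$ and $\tau=(x+2y)/3$.
\item[(c)] The equality $\xi(C)=\tau(C)$ holds if and only if $C\in\cO$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the exact minimum of $\tau$ for prescribed $\xi$ and $\psi$, both over SI and over DA copulas. Since $\xi\ge\psi^2\ge2\psi-1$, the new bound also dominates the inequality $\tau\ge(4\psi-1)/3$ of \cite{ks}, which holds for all copulas. Near independence, the gain over \eqref{eq:known} can change the order of the bound. For the mixture $\alpha M+(1-\alpha)\Pi$ with the product copula $\Pi$, the Kendall bound gives $\tau\ge\alpha^2$, whereas \eqref{eq:main} gives the exact value $(\alpha^2+2\alpha)/3$. The proof of (a) rests on an identity for $3\tau-2\psi-\xi$ that holds for every copula.

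Our second result shows that no other choice of anchors gives a weaker sufficient condition. It contains the failure of the Kendall bound under LTD and RTI as the case $A=\{0,1\}\times[0,1]$.

\begin{theorem}[The diagonal is needed]\label{thm:minimal}
For $A\subseteq[0,1]^2$, the following are equivalent.
\begin{enumerate}
\item[(i)] The closure of $A$ contains the diagonal $\{(v,v):v\in[0,1]\}$.
\item[(ii)] Every copula that has all points of $A$ as anchors satisfies \eqref{eq:main}.
\item[(iii)] Every copula that has all points of $A$ as anchors satisfies $\xi\le\tau$.
\end{enumerate}
\end{theorem}

Our third result determines the gap in the Kendall bound up to absolute constants. We use Trutschnig's metric \cite{trutschnig} and the associated distance to $\cO$,
\[
D_1(C,D):=\int_0^1\!\!\int_0^1|\partial_1C(u,v)-\partial_1D(u,v)|\de u\de v,
\qquad
\Delta(C):=\inf_{O\in\cO}D_1(C,O).
\]

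\begin{theorem}[Linear stability]\label{thm:stability}
Every SI copula $C$ satisfies
\begin{equation}\label{eq:stability}
\frac15\,\Delta(C)\le\tau(C)-\xi(C)\le6\,\Delta(C).
\end{equation}
The upper bound holds for all copulas, and the constant $6$ is optimal even among SI copulas.
\end{theorem}

We do not claim that $1/5$ is optimal. However, no positive constant can take its place on the class of DA copulas (Example~\ref{ex:unstable}). By a theorem of Siburg and Strothmann \cite{ss}, $\cO$ is the set of SI copulas that are idempotent under the Markov product. Hence $\tau-\xi$ measures how far an SI copula is from the nearest idempotent one.

For the lower bound in \eqref{eq:stability}, we start from the pairwise comparison of conditional laws in \cite{rockel26} and sharpen its local inequality. We then show that the square root of the pairwise contribution to $\tau$ satisfies the triangle inequality. This allows us to group the conditional laws into blocks by the pivot method for correlation clustering of Ailon, Charikar and Newman \cite{acn}.

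All three theorems have versions for negative dependence. The reflection $C^\sigma(u,v):=u-C(u,1-v)$ preserves $\xi$ and $D_1$, reverses the sign of $\tau$, and maps stochastically decreasing copulas to SI copulas. For these, \eqref{eq:main} becomes $\xi(C)\le(\xi(C)+2\psi(C^\sigma))/3\le-\tau(C)$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:identity} proves parts (a) and (b) of Theorem~\ref{thm:main}, and Section~\ref{sec:minimal} proves Theorem~\ref{thm:minimal}. Section~\ref{sec:separation} contains the estimates for stochastically ordered laws. In Section~\ref{sec:stability} we use them to prove Theorem~\ref{thm:stability} and then part (c) of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

A copula $C$ is the distribution function of a probability measure $\mu_C$ on $[0,1]^2$ with uniform marginals. We write $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$, and refer to \cite{nelsen} for standard facts. Fix a regular conditional distribution $K_C$ of the second coordinate given the first, and put $h_v(u):=K_C(u,[0,v])$. Then $v\mapsto h_v(u)$ is a distribution function for every $u$, and
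\[
C(u,v)=\int_0^uh_v(t)\de t,\qquad \int_0^1h_v(t)\de t=v.
\]
In particular, $h_v=\partial_1C(\cdot,v)$ almost everywhere. We use the SI property in the equivalent form that all sections $C(\cdot,v)$ are concave \cite[Ch.~5]{nelsen}.

The three coefficients are
\begin{gather*}
\tau(C)=4\int C\de\mu_C-1,\qquad \psi(C)=6\int_0^1C(v,v)\de v-2,\\
\xi(C)=6\int_0^1\!\!\int_0^1h_v(u)^2\de u\de v-2=6\int_0^1\!\!\int_0^1(h_v(u)-v)^2\de u\de v.
\end{gather*}
Equivalently, $1-\tau(C)$ is twice the probability that two independent observations from $C$ are discordant. For two copulas we have $\int C\de\mu_D=\int D\de\mu_C$ \cite[Sec.~5.1]{nelsen}, and therefore
\begin{equation}\label{eq:taudiff}
\tau(C)-\tau(D)=4\int(C-D)\de(\mu_C+\mu_D).
\end{equation}
Since $\int_0^1\max_u|C(u,v)-D(u,v)|\de v\le D_1(C,D)$, this shows that $\tau$ is $D_1$-continuous. The same is clear for $\xi$.

Let $(a_j,b_j)$ be at most countably many disjoint subintervals of $[0,1]$, with lengths $p_j$, and let $B_j$ be copulas. Their \emph{ordinal sum} is the copula $C$ with
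\[
C(u,v)=a_j+p_jB_j\Bigl(\frac{u-a_j}{p_j},\frac{v-a_j}{p_j}\Bigr)\quad\text{on }(a_j,b_j)^2
\]
and $C=M$ elsewhere. It is SI if all $B_j$ are SI. Moreover,
\begin{equation}\label{eq:scaling}
1-\kappa(C)=\sum_jp_j^2\bigl(1-\kappa(B_j)\bigr),\qquad\kappa\in\{\xi,\psi,\tau\}.
\end{equation}
This follows by rescaling from $1-\xi=6\iint h_v(1-h_v)$, from $1-\psi=6\int(v-C(v,v))\de v$, and from the fact that discordant observations almost surely share a block. The set $\cO$ consists of the ordinal sums with all $B_j=\Pi$, and \eqref{eq:scaling} gives $\xi=\psi=\tau$ on $\cO$.

Finally, the function $m_{z,v}$ in \eqref{eq:chord} is locally Lipschitz on $[0,1]\setminus\{z\}$, with
\begin{equation}\label{eq:derivative}
m_{z,v}'(u)=\frac{h_v(u)-m_{z,v}(u)}{u-z}\qquad\text{for a.e. }u.
\end{equation}

\section{A tangent identity and the refined Kendall bound}\label{sec:identity}

Given a copula $C$, let $U$ and $T$ be independent and uniform on $(0,1)$, and set
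\[
V:=\inf\{v\in[0,1]:h_v(U)\ge T\}.
\]
Then $V\le v$ if and only if $T\le h_v(U)$. Hence $(U,V)\sim C$ and
\begin{equation}\label{eq:sandwich}
h_{V-}(U)\le T\le h_V(U),
\end{equation}
where $h_{v-}(u):=K_C(u,[0,v))$. Thus $T$ plays the role of the slope of $C(\cdot,V)$ at $U$. The next identity computes the mean height of the corresponding tangent line above the diagonal point of the section.

\begin{proposition}[Tangent identity]\label{prop:identity}
For every copula $C$,
\[
3\tau(C)-2\psi(C)-\xi(C)=12\,\E\bigl[C(U,V)+(V-U)T-C(V,V)\bigr].
\]
\end{proposition}

\begin{proof}
By definition, $12\,\E[C(U,V)]=3\tau(C)+3$ and $12\,\E[C(V,V)]=2\psi(C)+4$. Independence gives $12\,\E[UT]=3$. Since $V=\int_0^1\one_{\{T>h_v(U)\}}\de v$, we also have
\[
12\,\E[VT]=12\int_0^1\!\!\int_0^1\frac{1-h_v(u)^2}{2}\de u\de v=4-\xi(C).
\]
Combining the four expectations proves the claim.
\end{proof}

An anchor gives a tangent inequality for Lebesgue-almost every $u$. Since $\mu_C$ may be singular, we have to check that the inequality also holds at the random point $(U,V)$.

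\begin{lemma}\label{lem:tangent}
Let $z\colon[0,1]\to[0,1]$ be continuous, and suppose that $(z(v),v)$ is an anchor of $C$ for every $v$. Then, almost surely,
\[
C(z(V),V)\le C(U,V)+(z(V)-U)T.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:derivative}, for each $v$ and almost every $u$, the inequality
\begin{equation}\label{eq:tangent}
C(z(v),v)\le C(u,v)+(z(v)-u)\,t
\end{equation}
holds with $t=h_v(u)$. Outside one null set of values $u$, this is true for all rational $v$ simultaneously. Fix such a $u$ and any $v\in(0,1)$. Approximating $v$ by rationals from above and from below, and using the continuity of $C$ and $z$, we obtain \eqref{eq:tangent} for $t=h_v(u)$ and for $t=h_{v-}(u)$. The right-hand side is affine in $t$, so \eqref{eq:tangent} holds for all $t$ between these values. Now use \eqref{eq:sandwich}.
\end{proof}

The next lemma extends the inequality $\xi\le\psi$ from SI to DA copulas. For SI copulas, the three-valued sections that appear in its proof were identified in \cite[Prop.~2.2]{rockel25}.

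\begin{lemma}\label{lem:footrule}
If $C$ is DA, then $\xi(C)\le\psi(C)$. If equality holds, then $C$ is SI.
\end{lemma}

\begin{proof}
We have $\psi(C)-\xi(C)=6\int_0^1J(v)\de v$, where
\[
J(v):=\int_0^1h_v(u)\bigl(\one_{\{u<v\}}-h_v(u)\bigr)\de u.
\]
Fix $v\in(0,1)$, write $m=m_{v,v}$, and let $c:=\lim_{u\downarrow v}m(u)\in[0,1]$. As $m$ is non-increasing, \eqref{eq:derivative} gives
\begin{equation}\label{eq:separate}
h_v\ge m\ge c\ \text{ a.e. on }(0,v),\qquad h_v\le m\le c\ \text{ a.e. on }(v,1).
\end{equation}
Because $\int_0^1h_v=v$, we may write
\[
J(v)=\int_0^1(h_v(u)-c)\bigl(\one_{\{u<v\}}-h_v(u)\bigr)\de u,
\]
and the integrand is nonnegative by \eqref{eq:separate}. This proves the inequality.

Suppose that $J(v)=0$. Then $h_v\in\{c,1\}$ a.e.\ on $(0,v)$ and $h_v\in\{0,c\}$ a.e.\ on $(v,1)$. If $u$ is a point at which \eqref{eq:separate} holds and $h_v(u)=c$, then $m(u)=c$. Since $m(u)$ is the mean of $h_v$ between $u$ and $v$, and $h_v-c$ has one sign there, it follows that $h_v=c$ a.e.\ between $u$ and $v$. Thus, up to a null set, $h_v$ takes the values $1$, $c$, $0$ on three consecutive intervals, some of which may be empty. Hence $C(\cdot,v)$ is concave. If $\xi(C)=\psi(C)$, this applies to almost every $v$, and by continuity all sections are concave.
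\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
The first inequality in \eqref{eq:main} is Lemma~\ref{lem:footrule}. The second follows from Proposition~\ref{prop:identity} and Lemma~\ref{lem:tangent} with $z(v)=v$.

For (b), we use \cite[Thm.~2.1]{rockel25}: every copula satisfies $\psi\le\sqrt\xi$, with equality exactly for the Fr\'echet copulas $B_\alpha:=\alpha M+(1-\alpha)\Pi$, $\alpha\in[0,1]$. Together with Lemma~\ref{lem:footrule}, this gives the stated range of $(x,y)$. The copula $B_\alpha$ is SI and has
\[
\xi(B_\alpha)=\alpha^2,\qquad\psi(B_\alpha)=\alpha,\qquad\tau(B_\alpha)=\frac{\alpha^2+2\alpha}{3}.
\]
If $y=1$, then $x=1$ and we take $M$. Otherwise put
\[
\alpha:=\frac{y-x}{1-y},\qquad p:=\Bigl(\frac{1-y}{1-\alpha}\Bigr)^{1/2}.
\]
From $y^2\le x\le y$ we get $0\le\alpha\le y$, and so $0<p\le1$. The ordinal sum with the single component $B_\alpha$ on $(0,p)$ is SI. By \eqref{eq:scaling}, it has $1-\psi=1-y$ and $1-\xi=(1+\alpha)(1-y)=1-x$, and it inherits the relation $3\tau=\xi+2\psi$ from $B_\alpha$.
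\end{proof}

Eliminating $\xi$ gives the lower boundary of the $(\psi,\tau)$-region of SI copulas.

\begin{corollary}
Every DA copula satisfies $\tau\ge(\psi^2+2\psi)/3$, with equality exactly for the copulas $B_\alpha$. In particular, $\psi-\tau\le1/12$, with equality only for $(M+\Pi)/2$.
\end{corollary}

\begin{proof}
Insert $\xi\ge\psi^2$ into \eqref{eq:main} and use the equality case quoted above. This gives $\psi-\tau\le\psi(1-\psi)/3\le1/12$.
\end{proof}

\begin{example}[DA implies neither LTD nor RTI]\label{ex:da}
Let $f$ be continuous with $f(0)=0$ and with slopes $1,3,-2,-2$ on the four quarters of $[0,1]$, so that $f(1)=0$. Put $g(v):=\frac13(\frac18-|v-\frac78|)_+$ and
\[
C(u,v):=uv+f(u)g(v)+f(1-u)g(1-v).
\]
The two perturbations vanish on the boundary of the square, have disjoint supports in $v$, and have mixed derivatives bounded by $1$ in absolute value. Hence $C$ is a copula.

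For $v\in(\frac34,1)$ we have $m_{v,v}(u)=v+g(v)r(u)$, where $r(u)$ is the mean of $f'$ between $u$ and $v$. Clearly $r(u)=-2$ for $u\ge\frac12$, and $r\le3=f'$ on $(\frac14,\frac12)$. Since $r(\frac14)\le\frac12$, also $r\le1=f'$ on $(0,\frac14)$. By \eqref{eq:derivative}, $(v,v)$ is an anchor. The case $v\in(0,\frac14)$ follows by the symmetry $(u,v)\mapsto(1-u,1-v)$, and the remaining sections are linear. Thus $C$ is DA. It is not LTD, because $f(u)/u$ equals $1$ at $u=\frac14$ and $2$ at $u=\frac12$. By symmetry, it is not RTI either.
\end{example}

\section{Anchors away from the diagonal}\label{sec:minimal}

If a diagonal point is not a limit of prescribed anchors, then a small negatively dependent block can be placed there without affecting any of them.

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
The anchors of a copula form a closed set, because for fixed $u<u'$ different from $z$ the inequality $m_{z_n,v_n}(u)\ge m_{z_n,v_n}(u')$ passes to the limit $(z_n,v_n)\to(z,v)$. Hence (i) implies (ii) by Theorem~\ref{thm:main}(a). Clearly (ii) implies (iii).

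Suppose that (i) fails. Then there are $a<b$ such that, with $p:=b-a$, the square $[a-3p,b+3p]^2$ lies in $(0,1)^2$ and does not meet $A$. Let $C$ be the ordinal sum whose single component, placed on $(a,b)$, is the Farlie--Gumbel--Morgenstern copula
\[
B(u,v)=uv-\tfrac12uv(1-u)(1-v).
\]
Since $\tau(B)=-1/9$ and $\xi(B)\ge0$, \eqref{eq:scaling} gives $\tau(C)<\xi(C)$. It remains to show that every $(z,v)\in A$ is an anchor of $C$.

For $v\notin(a,b)$, the section $C(\cdot,v)=M(\cdot,v)$ is concave. Let $v\in(a,b)$, so that $z<a-3p$ or $z>b+3p$. We have $h_v=1$ on $(0,a)$ and $h_v=0$ on $(b,1)$. The density of $B$ lies in $[\frac12,\frac32]$, and therefore
\[
h_v(t)\le3h_v(u),\qquad1-h_v(t)\le3(1-h_v(u))\qquad\text{for }t,u\in(a,b).
\]
If $z<a-3p$, then $m_{z,v}=1$ on $[0,a]\setminus\{z\}$, and for $u\in(a,b)$,
\[
1-m_{z,v}(u)=\frac1{u-z}\int_a^u(1-h_v(t))\de t\le1-h_v(u).
\]
So $h_v\le m_{z,v}$ on $(a,b)$, and trivially also on $(b,1)$. By \eqref{eq:derivative}, $m_{z,v}$ is non-increasing. If $z>b+3p$, then $m_{z,v}=0$ on $[b,1]\setminus\{z\}$, and for $u\in(a,b)$,
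\[
m_{z,v}(u)=\frac1{z-u}\int_u^bh_v(t)\de t\le h_v(u).
\]
The inequality $m_{z,v}\le h_v$ is trivial on $(0,a)$, and \eqref{eq:derivative} applies again. Thus (iii) fails.
\end{proof}

Although LTD and RTI do not imply the Kendall bound, Lemma~\ref{lem:tangent} shows that they imply it up to a constant factor. We do not know the optimal factor.

\begin{proposition}
If $C$ is LTD and RTI, then $\xi(C)\le\frac32\tau(C)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:tangent} with $z\equiv0$ and $z\equiv1$ gives $C(U,V)-UT\ge(V-T)_+$ almost surely. Taking expectations,
\[
\frac{\tau(C)}4\ge\int_0^1\Prob(T\le v<V)\de v=\int_0^1\!\!\int_0^1(v-h_v(u))_+\de u\de v.
\]
As in \cite[Lem.~5.1]{rockel26}, the function $h_v-v$ has mean zero and values in $[-v,1-v]$, so
\[
\int_0^1(h_v-v)^2\le(1-v)\int_0^1(h_v-v)_++v\int_0^1(v-h_v)_+=\int_0^1(v-h_v)_+.
\]
Integration over $v$ yields $\xi(C)/6\le\tau(C)/4$.
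\end{proof}

\section{Separation of stochastically ordered laws}\label{sec:separation}

This section does not involve copulas. Let $\cF$ be the set of increasing bi-Lipschitz bijections of $[0,1]$, regarded as distribution functions. For $F\ge G$ in $\cF$, define the \emph{separation} $d(F,G)=d(G,F)\ge0$ by
\begin{equation}\label{eq:d}
d(F,G)^2:=2\int_0^1(F-G)\de F=2\int_0^1(F-G)\de G.
\end{equation}
The two integrals agree because $\int(F-G)\de(F-G)=0$. If $X\sim F$ and $Y\sim G$ are independent, then
\begin{equation}\label{eq:violation}
\Prob(X>Y)=\int_0^1G\de F=\int_0^1(1-F)\de G=\frac{1-d(F,G)^2}{2}.
\end{equation}
In particular, $d\le1$. In this notation, the local inequality \cite[Lem.~3.2]{rockel26} behind the Kendall bound reads $3\int(F-G)^2\de F\le d(F,G)^2$. Part (a) below raises the exponent to $3$.

\begin{lemma}\label{lem:separation}
Let $F\ge G\ge H$ belong to $\cF$. Then
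\begin{enumerate}
\item[(a)] $3\int_0^1(F-G)^2\de F\le d(F,G)^3$;
\item[(b)] $\max\{d(F,G),d(G,H)\}\le d(F,H)\le d(F,G)+d(G,H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All quantities are invariant under a common change of variable from $\cF$, so we may take any one of the three functions to be the identity.

(a) Let $F=\id$, $\delta:=\id-G\ge0$ and $I(y):=2\int_0^y\delta(t)\de t$. For $t\le y$ we have $\delta(t)\ge t-G(y)$, and so
\[
I(y)\ge2\int_{G(y)}^y(t-G(y))\de t=\delta(y)^2.
\]
Hence $3\delta^2\le3\delta\sqrt I=(I^{3/2})'$. Integrate over $[0,1]$ and use $I(1)=d(F,G)^2$.

(b) The lower bound follows from \eqref{eq:violation}, since $\int H\de F\le\int G\de F$ and $\int(1-F)\de H\le\int(1-G)\de H$. For the upper bound, let $G=\id$, $\alpha:=F-\id$ and $\beta:=\id-H$. These functions are nonnegative and Lipschitz, vanish at $0$ and $1$, and satisfy $\alpha'\ge-1$ and $\beta'\le1$ almost everywhere. We have $d(F,G)^2=2\int\alpha$ and $d(G,H)^2=2\int\beta$. Since $\int\alpha\alpha'=0$,
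\begin{equation}\label{eq:cross}
d(F,H)^2=2\int_0^1(\alpha+\beta)(1+\alpha')=d(F,G)^2+d(G,H)^2+2\int_0^1\beta\alpha'.
\end{equation}
For $s>0$, consider the Lipschitz function
\[
\Phi:=\frac s2\,\alpha^2-\frac1{2s}\,(\beta-s\alpha)_+^2,
\]
which vanishes at $0$ and $1$. Almost everywhere, $\Phi'=\max\{s\alpha,\beta\}\,\alpha'-(\beta/s-\alpha)_+\,\beta'$, and therefore
\[
\beta\alpha'-\Phi'=-(s\alpha-\beta)_+\,\alpha'+(\beta/s-\alpha)_+\,\beta'\le s\alpha+\beta/s.
\]
Integrating and taking the infimum over $s$ gives
\[
\int_0^1\beta\alpha'\le2\Bigl(\int_0^1\alpha\int_0^1\beta\Bigr)^{1/2}=d(F,G)\,d(G,H).
\]
Insert this into \eqref{eq:cross}.
\end{proof}

Put $\omega(x):=x^2(1-x)$ for $x\in[0,1]$. The next lemma says that if most separations are close to $0$ or $1$, then the laws can be grouped into consecutive blocks, with mostly small separations inside the blocks and mostly large ones between them. The construction by pivots and its analysis by triples are adapted from \cite{acn}. In addition, we need estimates for the weight $\omega$, and we need the blocks to be intervals.

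\begin{lemma}\label{lem:rounding}
Let $(d_{ij})$ be a pseudometric on $\{1,\dots,n\}$ with values in $[0,1]$ such that $\max\{d_{ij},d_{jk}\}\le d_{ik}$ for $i\le j\le k$. Then there is a partition of $\{1,\dots,n\}$ into blocks of consecutive integers such that
\begin{equation}\label{eq:rounding}
\sum_{i\sim j}d_{ij}^2+\sum_{i\not\sim j}(1-d_{ij}^2)\le10\sum_{i,j}\omega(d_{ij}).
\end{equation}
Here $i\sim j$ means that $i$ and $j$ share a block, and all sums run over ordered pairs.
\end{lemma}

\begin{proof}
Call $i$ and $j$ \emph{near} if $d_{ij}\le\frac12$. Put
\[
e_k(i,j):=\begin{cases}
d_{ij}^2-10\,\omega(d_{ij}),&\text{if both $i$ and $j$ are near $k$},\\
1-d_{ij}^2-10\,\omega(d_{ij}),&\text{if exactly one of them is near $k$},\\
0,&\text{otherwise}.
\end{cases}
\]
We first show that, for all $i,j,k$, not necessarily distinct,
\begin{equation}\label{eq:triple}
e_k(i,j)+e_i(j,k)+e_j(k,i)\le0.
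\end{equation}
Suppose that the number of near pairs among $(i,j)$, $(j,k)$, $(k,i)$ is $0$, $1$ or $3$. Then each nonzero term has the form $x^2-10\omega(x)$ with $x\le\frac12$, or $1-x^2-10\omega(x)$ with $x>\frac12$. These are nonpositive, because $x^2\le2\omega(x)$ in the first case and $1-x^2\le6\omega(x)$ in the second.

If exactly two pairs are near, let $x,y\le\frac12$ be their distances, and let $z\in(\frac12,x+y]$ be the third distance. The left-hand side of \eqref{eq:triple} is then
\[
\bigl(1-x^2-10\omega(x)\bigr)+\bigl(1-y^2-10\omega(y)\bigr)+\bigl(z^2-10\omega(z)\bigr).
\]
Expanding the products, and noting that $10x^2-6x+1$ has no real zero, we find
\begin{align*}
1-x^2-10\omega(x)&=\tfrac32-4x-(\tfrac12-x)(10x^2-6x+1)\le\tfrac32-4x,\\
z^2-10\omega(z)&=4z-3-(1-z)(2z-1)(5z+3)\le4z-3.
\end{align*}
The first estimate also applies to $y$, so the sum is at most $4(z-x-y)\le0$. This proves \eqref{eq:triple}.

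Let $S$ be a nonempty set of indices. Summing \eqref{eq:triple} over $S^3$ shows that some \emph{pivot} $k\in S$ satisfies
\begin{equation}\label{eq:pivot}
\sum_{i,j\in S}e_k(i,j)\le0.
\end{equation}
Start with $S=\{1,\dots,n\}$ and choose such a pivot. Let the elements of $S$ near the pivot form a block, remove them from $S$, and repeat until $S$ is empty. A pair $(i,j)$ contributes to the sums \eqref{eq:pivot} only at the first step in which $i$ or $j$ is removed. Its contribution at that step equals its contribution to the left-hand side of \eqref{eq:rounding} minus $10\omega(d_{ij})$. Adding \eqref{eq:pivot} over all steps therefore gives \eqref{eq:rounding}.

It remains to show, by induction over the steps, that each block consists of consecutive integers. Let $i$ belong to the block with pivot $k$, and let $j$ lie strictly between $k$ and $i$. Every index between $k$ and $i$ is near $k$. If $j$ belonged to an earlier block, then that block would be an interval containing neither $k$ nor $i$. Its pivot would lie between $k$ and $i$, and so $k$ would have been removed with it, a contradiction. Hence $j$ is still in $S$ and belongs to the block of $k$.
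\end{proof}

\section{Stability and equality in the Kendall bound}\label{sec:stability}

We first prove the lower bound in \eqref{eq:stability} for copulas with finitely many conditional laws. The general case then follows by averaging over strips.

\begin{proposition}\label{prop:strips}
Let $F_1\ge\dots\ge F_n$ belong to $\cF$ and satisfy $\frac1n\sum_iF_i=\id$. Let $C$ be the copula with $h_v(u)=F_i(v)$ for $u\in(\frac{i-1}n,\frac in)$. Then $\Delta(C)\le5(\tau(C)-\xi(C))$.
\end{proposition}

\begin{proof}
Write $d_{ij}:=d(F_i,F_j)$. By \eqref{eq:violation}, two independent observations from the strips $i$ and $j$ are discordant with probability $(1-d_{ij}^2)/2$, and this is also true for $i=j$. Hence $\tau(C)=n^{-2}\sum_{i,j}d_{ij}^2$. Integration by parts gives
\[
\int_0^1(F_i-F_j)^2\de F_i=\int_0^1F_i^2\de F_j+\int_0^1F_j^2\de F_i-\frac23,
\]
which is symmetric in $i$ and $j$. Using $\de v=\frac1n\sum_j\de F_j(v)$ and Lemma~\ref{lem:separation}(a), we obtain
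\[
\xi(C)=\frac6{n^2}\sum_{i,j}\int_0^1F_i^2\de F_j-2=\frac3{n^2}\sum_{i,j}\int_0^1(F_i-F_j)^2\de F_i\le\frac1{n^2}\sum_{i,j}d_{ij}^3.
\]
Consequently,
\begin{equation}\label{eq:gap}
\tau(C)-\xi(C)\ge\frac1{n^2}\sum_{i,j}\omega(d_{ij}).
\end{equation}

By Lemma~\ref{lem:separation}(b), we can apply Lemma~\ref{lem:rounding} to $(d_{ij})$. Let $O\in\cO$ have the interval $(\frac an,\frac bn)$ for each block $\{a+1,\dots,b\}$ of the resulting partition. To estimate $D_1(C,O)$, we bound displacements by inversions, as Diaconis and Graham \cite{dg} do for permutations.

If $i$ lies in the block $\{a+1,\dots,b\}$, then the conditional law of $O$ on the $i$th strip has the quantile function $q_i(t)=(a+(b-a)t)/n$. The $L^1$-distance of two distribution functions equals that of their quantile functions. Substituting $t=F_i(v)$, we get
\[
D_1(C,O)=\frac1n\sum_i\int_0^1|F_i^{-1}(t)-q_i(t)|\de t=\frac1n\sum_i\int_0^1|v-q_i(F_i(v))|\de F_i(v).
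\]
Since $nv=\sum_jF_j(v)$,
\[
n\bigl(v-q_i(F_i(v))\bigr)=\sum_{j\le a}(F_j(v)-1)+\sum_{a<j\le b}(F_j(v)-F_i(v))+\sum_{j>b}F_j(v).
\]
By \eqref{eq:d} and \eqref{eq:violation}, the absolute value of the $j$th summand has $\mathrm dF_i$-integral $d_{ij}^2/2$ if $j\sim i$, and $(1-d_{ij}^2)/2$ otherwise. Therefore
\[
D_1(C,O)\le\frac1{2n^2}\Bigl(\sum_{i\sim j}d_{ij}^2+\sum_{i\not\sim j}(1-d_{ij}^2)\Bigr),
\]
and \eqref{eq:rounding} and \eqref{eq:gap} complete the proof.
\end{proof}

For the remaining steps we describe the sections of an ordinal sum $O\in\cO$. The complement $Z$ of the union of its open intervals is a closed subset of $[0,1]$ containing $0$ and $1$, and every such set arises in this way. For $v\in[0,1]$, put $a(v):=\max(Z\cap[0,v])$ and $b(v):=\min(Z\cap[v,1])$, and choose $w\in[0,1]$ with $v=(1-w)a(v)+wb(v)$. Then
\begin{equation}\label{eq:ordinal}
\partial_1O(\cdot,v)=(1-w)\one_{[0,a(v)]}+w\one_{[0,b(v)]}\qquad\text{a.e.}
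\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
\emph{Lower bound.} Let $C$ be SI. For $n\ge2$ and $1\le i\le n$, put
\[
F_i(v):=(n-1)\Bigl(C\bigl(\tfrac in,v\bigr)-C\bigl(\tfrac{i-1}n,v\bigr)\Bigr)+\frac vn.
\]
These functions fix $0$ and $1$ and have difference quotients in $[1/n,n]$, so they belong to $\cF$. Their mean is the identity, and concavity of the sections gives $F_1\ge\dots\ge F_n$. Let $C_n$ be the associated copula from Proposition~\ref{prop:strips}. For each $v$, the strip averages of $h_v$ converge to $h_v$ in $L^1$, so $D_1(C_n,C)\to0$ by dominated convergence. Since $\Delta$, $\tau$ and $\xi$ are $D_1$-continuous, the bound of Proposition~\ref{prop:strips} passes to $C$.

\emph{Upper bound.} Let $C$ be any copula, $O\in\cO$ and $\varphi:=C-O$. Put
\[
P(v):=\max_u\varphi(u,v),\qquad N(v):=-\min_u\varphi(u,v).
\]
As $\varphi(0,v)=\varphi(1,v)=0$, both numbers are nonnegative, and the total variation of $\varphi(\cdot,v)$ is at least $2(P(v)+N(v))$. Thus $D_1(C,O)\ge2\int_0^1(P+N)$. By \eqref{eq:taudiff}, $\tau(C)-\tau(O)\le8\int_0^1P$. By \eqref{eq:ordinal},
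\[
\int_0^1\partial_1O(u,v)\,\partial_1\varphi(u,v)\de u=(1-w)\varphi(a(v),v)+w\varphi(b(v),v)\ge-N(v),
\]
and hence
\begin{equation}\label{eq:xidiff}
\xi(O)-\xi(C)=-12\iint\partial_1O\,\partial_1\varphi-6\iint(\partial_1\varphi)^2\le12\int_0^1N.
\end{equation}
Since $\tau(O)=\xi(O)$, we conclude that $\tau(C)-\xi(C)\le12\int_0^1(P+N)\le6D_1(C,O)$.

\emph{Optimality of the constant $6$.} Let $O\in\cO$ have the intervals $(0,\frac12)$ and $(\frac12,1)$. For $0<\eta<\frac12$, put
\[
g(u):=(\eta-|u-\tfrac12|)_+,\qquad C(u,v):=O(u,v)-g(u)g(v).
\]
Then $C$ is a copula whose density takes values in $\{0,1,2\}$. At $u=\frac12$, the slope of $O(\cdot,v)$ drops by $2\min\{v,1-v\}$. The slope of the perturbation rises there by $2g(v)\le2\min\{v,1-v\}$, and it rises nowhere else. So $C$ is SI.

We have $D_1(C,O)=\int|g'|\int g=2\eta^3$. Both densities are at most $2$, so \eqref{eq:taudiff} gives $|\tau(C)-\tau(O)|\le16\eta^4$. The identity in \eqref{eq:xidiff} gives
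\[
\xi(O)-\xi(C)=24\eta\int_0^1\min\{v,1-v\}\,g(v)\de v-8\eta^4\ge12\eta^3-32\eta^4.
\]
Thus $\tau(C)-\xi(C)\ge(6-24\eta)D_1(C,O)$. For $\eta<\frac14$ the right-hand side is positive and at least $(6-24\eta)\Delta(C)$. Now let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Equality holds on $\cO$ by \eqref{eq:scaling}. Conversely, let $C$ be DA with $\xi(C)=\tau(C)$. Then \eqref{eq:main} forces $\xi(C)=\psi(C)$, so $C$ is SI by Lemma~\ref{lem:footrule}. By Theorem~\ref{thm:stability}, there are $O_n\in\cO$ with $D_1(C,O_n)\to0$.

Let $Z_n$ be the associated closed sets, with endpoint functions $a_n$ and $b_n$. After passing to a subsequence, $Z_n$ converges in the Hausdorff metric to a closed set $Z$ containing $0$ and $1$. Let $O\in\cO$ correspond to $Z$. If $v\notin Z$, then $a_n(v)\to a(v)$ and $b_n(v)\to b(v)$. If $v$ is an accumulation point of $Z$ from both sides, then $a_n(v)\to v$ and $b_n(v)\to v$. These two cases cover all but countably many $v$, and in both of them \eqref{eq:ordinal} shows that $\partial_1O_n(\cdot,v)\to\partial_1O(\cdot,v)$ in $L^1$. Hence $D_1(O_n,O)\to0$, and $C=O$.
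\end{proof}

The equality cases are thus the same for SI and DA copulas. Our last example shows that linear stability does not extend to the larger class.

\begin{example}[Linear stability fails for DA copulas]\label{ex:unstable}
Let $0<\varepsilon\le\frac14$ and $\eta:=\varepsilon^4$, and define
\begin{gather*}
F_3(v):=\frac{(v-\varepsilon)_+}{1-\varepsilon},\qquad
F_2(v):=F_3(v)\min\Bigl\{1,\frac{(v-1+2\varepsilon)_+}{\varepsilon}\Bigr\},\\
F_1(v):=\frac{v-\eta F_2(v)-\eta F_3(v)}{1-2\eta}.
\end{gather*}
Since $\eta(F_2'+F_3')\le\eta(\frac83+\frac1\varepsilon)<1$, all three are continuous distribution functions, and $F_2\le F_3\le\id\le F_1$. Let $C$ be the copula with these conditional distribution functions on the strips $I_1=(0,1-2\eta)$, $I_2=(1-2\eta,1-\eta)$ and $I_3=(1-\eta,1)$, where $F_i$ is used on $I_i$.

For $v\ge1-\varepsilon$ we have $F_2(v)=F_3(v)$, so the section is concave. For $v<1-\varepsilon$, the function $m_{v,v}$ is constant on $I_1$ and non-increasing on $I_2$, and
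\[
m_{v,v}(1-\eta)\ge F_1(v)\Bigl(1-\frac{\eta}{1-\eta-v}\Bigr)\ge v(1-2\varepsilon^3)\ge F_3(v).
\]
The last step holds because $F_3=0$ on $[0,\varepsilon]$ and $v-F_3(v)\ge\varepsilon^2$ on $[\varepsilon,1-\varepsilon]$. Hence $m_{v,v}$ is also non-increasing on $I_3$, and $C$ is DA.

Let $\varepsilon\downarrow0$. Then $\sup|F_1-\id|\le4\eta$, while $F_2\to0$ and $F_3\to\id$ pointwise on $[0,1)$. With $p_i$ denoting the length of $I_i$, it follows that
\begin{align*}
\tau(C)&=2\sum_{i<j}p_ip_j\Bigl(2\int_0^1F_i\de F_j-1\Bigr)=2\eta+o(\eta),\\
\xi(C)&=6\sum_ip_i\int_0^1(F_i(v)-v)^2\de v=2\eta+o(\eta).
\end{align*}
On the other hand, every $O\in\cO$ satisfies $\partial_1O(u,v)\ge\partial_1O(u+\eta,v)$ for a.e.\ $u\in I_2$. The triangle inequality therefore gives
\[
D_1(C,O)\ge\eta\int_0^1(F_3(v)-F_2(v))\de v=\frac\eta2+o(\eta).
\]
Consequently, $(\tau(C)-\xi(C))/\Delta(C)\to0$.
\end{example}

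\begin{thebibliography}{99}

\bibitem{acn}
N.~Ailon, M.~Charikar and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM} 55(5), Article 23, 2008.

\bibitem{ar24}
J.~Ansari and M.~Rockel.
Dependence properties of bivariate copula families.
\emph{Depend. Model.} 12, 20240002, 2024.

\bibitem{ar25}
J.~Ansari and M.~Rockel.
The exact region and an inequality between Chatterjee's and Spearman's rank correlations.
arXiv:2506.15897, 2025.

\bibitem{chatterjee}
S.~Chatterjee.
A new coefficient of correlation.
\emph{J. Amer. Statist. Assoc.} 116, 2009--2022, 2021.

\bibitem{dss}
H.~Dette, K.~F.~Siburg and P.~A.~Stoimenov.
A copula-based non-parametric measure of regression dependence.
\emph{Scand. J. Stat.} 40, 21--41, 2013.

\bibitem{dg}
P.~Diaconis and R.~L.~Graham.
Spearman's footrule as a measure of disarray.
\emph{J. Roy. Statist. Soc. Ser. B} 39, 262--268, 1977.

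\bibitem{fls}
S.~Fuchs, C.~Limbach and F.~Sch\"urrer.
On exact regions between measures of concordance and Chatterjee's rank correlation for lower semilinear copulas.
arXiv:2507.23316, 2025.

\bibitem{ks}
D.~Kokol Bukov\v{s}ek and N.~Stopar.
On the exact regions determined by Kendall's tau and other concordance measures.
\emph{Mediterr. J. Math.} 20, Article 147, 2023.

\bibitem{lm}
M.~Landsberger and I.~Meilijson.
Lotteries, insurance, and star-shaped utility functions.
\emph{J. Econom. Theory} 52, 1--17, 1990.

\bibitem{nelsen}
R.~B.~Nelsen.
\emph{An Introduction to Copulas}. Second edition, Springer, 2006.

\bibitem{rockel25}
M.~Rockel.
On the exact region between Chatterjee's rank correlation and Spearman's footrule.
arXiv:2509.07232, 2025.

\bibitem{rockel26}
M.~Rockel.
Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence.
arXiv:2606.22074, 2026.

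\bibitem{ss}
K.~F.~Siburg and C.~Strothmann.
Stochastic monotonicity and the Markov product for copulas.
\emph{J. Math. Anal. Appl.} 503, 125348, 2021.

\bibitem{trutschnig}
W.~Trutschnig.
On a strong metric on the space of copulas and its induced dependence measure.
\emph{J. Math. Anal. Appl.} 384, 690--705, 2011.

\end{thebibliography}

\end{document}
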